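\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,bm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\growth{\mathrm{growth}}
\newcommand\dist{\mathrm{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{open}[theorem]{Open Problem}

\title{LU Factorization of Heavy-Tailed Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the exponent of the growth factor of Gaussian elimination without pivoting when the entries are independent copies of a non-constant real random variable $\xi$ with $\P[|\xi|>t]=t^{-\alpha+o(1)}$, $0<\alpha\le\infty$. The variable may be discrete, and it need not be centered or have a finite mean. With positive probability no pivot ever vanishes, and on this event the growth factor is almost surely $n^{\gamma+o(1)}$, where $\gamma=1+1/\alpha$ for $\alpha\le2$, $\gamma=1/2+2/\alpha$ for $2\le\alpha\le4$, and $\gamma=3/2-2/\alpha$ for $\alpha\ge4$. For every non-constant $\xi$ of finite variance, however irregular its tail, the growth factor on the same event lies between $n^{1-o(1)}$ and $n^{3/2+o(1)}$. These results extend and sharpen the bound $n^{5/2+\delta}$ of Orellana Mateo, Urschel, and West for finitely supported entries.
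\end{abstract}

\maketitle

\section{Introduction}

A dense linear system is usually solved by writing its matrix as $M=LU$, with $L$ unit lower triangular and $U$ upper triangular. Gaussian elimination finds these factors without exchanging rows or columns as long as it never meets a zero pivot. This is guaranteed when $M$ is \emph{strongly non-singular}, that is, when none of its leading principal minors vanishes. The accuracy lost to rounding then depends on the size of the factors. As in \cite{OUW}, we measure this size by
\[ \growth(M)=\max\left\{\|L\|_{\max},\frac{\|U\|_{\max}}{\|M\|_{\max}}\right\}, \]
where $\|\cdot\|_{\max}$ is the largest magnitude of an entry. If one of the first $n-1$ leading principal minors of an $n\times n$ matrix $M$ is zero, we set $\growth(M)=\infty$.

This paper asks how the growth factor of a random matrix depends on the tails of its entries. Let $A$ be an infinite array of independent copies of a real random variable $\xi$, let $M_n(\xi)$ be its leading $n\times n$ block, and let $\Delta_n=\det M_n(\xi)$. We always assume that $\xi$ is non-constant, or equivalently that $|\xi|_\infty:=\sup_t\P[\xi=t]<1$. The question draws on two lines of earlier work, which we review first.

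\subsection{Growth of random matrices}
Growth factors have been central to the error analysis of elimination since Wilkinson \cite{Wil}. For Gaussian matrices without pivoting, polynomial bounds were obtained by Yeung and Chan \cite{YC} and by Sankar, Spielman, and Teng \cite{SST}. Urschel recently showed that, in the Gaussian case, $n^{-3/2}\growth(M_n(\xi))$ converges to an inverse exponential distribution \cite[Theorem 1.3]{Urs}. His proof uses rotational invariance, which makes the norms of the rows of $L^{-1}$ independent, with explicit laws. The same paper proves that partial pivoting reduces the Gaussian growth factor to $n^{1/2+o(1)}$.

The closest work to ours is that of Orellana Mateo, Urschel, and West. They proved that, for non-constant $\xi$ with finite support and $\delta>0$, there is a $C_\xi<1$ with
\begin{equation}\label{eq:OUW}
\P\left[\growth(M_n(\xi))>n^{\frac52+\delta}\right]\le C_\xi+o(1)
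\end{equation}
\cite[Theorem 1.1]{OUW}, and they reported experiments pointing to the exponent $3/2$. Their proof combines a bound on the entries with an estimate of Jain, Sah, and Sawhney \cite{JSS} for the smallest singular value. Both ingredients use the finite support of $\xi$.

\subsection{Invertibility and null vectors of random matrices}
Koml\'os \cite{Kom} proved that a large random binary matrix is rarely singular. It is now known that $\P[\Delta_n=0]$ is exponentially small for every non-constant $\xi$ \cite{BVW,HKS}. Quantitative invertibility requires information about the null vector of an $(n-1)\times n$ submatrix. For subgaussian entries, Rudelson and Vershynin \cite{RV08} showed that dilates of this vector stay far from the integer lattice, and Nguyen and Vu \cite{NV} showed that it is delocalized. Rebrova and Tikhomirov \cite{RT} and Livshyts, Tikhomirov, and Vershynin \cite{LTV} extended the invertibility estimate of \cite{RV08} to entries with finite variance. For $\alpha$-stable entries and almost every $\alpha\in(0,2)$, Louvaris \cite{Lou} found the limit law of the smallest singular value and proved delocalization of the singular vectors with small singular values.

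The growth factor is decided by the worst of $n$ leading submatrices. We therefore have to estimate events of probability about $1/n$, from above and from below, for entries that may have atoms and infinite variance at the same time.

\subsection{Our Contributions}
We say that $\xi$ has \emph{tail exponent} $\alpha\in(0,\infty]$ if
\[ \lim_{t\to\infty}\frac{-\log\P[|\xi|>t]}{\log t}=\alpha. \]
The case $\alpha=\infty$ consists of the variables with all moments finite, and we set $1/\infty=0$. Examples with finite $\alpha$ include the Pareto, Student, and non-Gaussian stable laws, as well as the discrete laws $\P[\xi=j]\propto j^{-1-\alpha}$ and $\P[\xi=2^j]\propto2^{-\alpha j}$, $j\ge1$. Define
\[ \mathcal S=\{\Delta_k\ne0\text{ for all }k\ge1\}\qquad\text{and}\qquad\pi_\xi=\P[\mathcal S]. \]
Thus $\pi_\xi$ is the limiting probability that $M_n(\xi)$ is strongly non-singular, and it equals one if $\xi$ has no atoms. Our main result gives the exact growth exponent for every $\alpha$.

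\begin{theorem}\label{thm:main}
Let $\xi$ be a non-constant real random variable with tail exponent $\alpha\in(0,\infty]$, and let
\[ \gamma(\alpha)=\begin{cases}1+1/\alpha & 0<\alpha\le2,\\ 1/2+2/\alpha & 2\le\alpha\le4,\\ 3/2-2/\alpha & 4\le\alpha\le\infty.\end{cases} \]
Then $\pi_\xi>0$ and, almost surely on $\mathcal S$,
\[ \lim_{n\to\infty}\frac{\log\growth(M_n(\xi))}{\log n}=\gamma(\alpha). \]
\end{theorem}

Outside $\mathcal S$ the growth factor is eventually infinite. We thus obtain a version of \eqref{eq:OUW} in which neither the exponent nor the constant can be lowered.

\begin{corollary}\label{cor:main}
Let $\xi$ be as in Theorem \ref{thm:main} and let $\delta>0$. Then
\begin{align*}
\P\left[\growth(M_n(\xi))>n^{\gamma(\alpha)+\delta}\right]&=1-\pi_\xi+o(1),\\
\P\left[\growth(M_n(\xi))>n^{\gamma(\alpha)-\delta}\right]&=1-o(1).
\end{align*}
\end{corollary}

Finitely supported variables sit at the endpoint $\alpha=\infty$, where the exponent is the value $3/2$ suggested in \cite{OUW}. The main content of the theorem is the range $\alpha<\infty$, in which growth is not monotone in the weight of the tail. As $\alpha$ decreases, the exponent falls to $1$ at $\alpha=4$, climbs back to $3/2$ at $\alpha=2$, equals $2$ for Cauchy entries, and exceeds $5/2$ once $\alpha<2/3$. This behavior comes from a competition between the two factors, and our second result gives the exponent of each. On $\mathcal S$, write $M_n(\xi)=L_nU_n$.

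\begin{theorem}\label{thm:factors}
Let $\xi$ be as in Theorem \ref{thm:main}. Almost surely on $\mathcal S$,
\[ \|L_n\|_{\max}=n^{\gamma_L(\alpha)+o(1)}\qquad\text{and}\qquad\frac{\|U_n\|_{\max}}{\|M_n(\xi)\|_{\max}}=n^{\gamma_U(\alpha)+o(1)}, \]
where $\gamma_L$ and $\gamma_U$ are given in Table \ref{tab:exp}.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{@{}ccccc@{}}
\toprule
 & $0<\alpha\le1$ & $1\le\alpha\le2$ & $2\le\alpha\le4$ & $4\le\alpha\le\infty$\\
\midrule
$\gamma_L(\alpha)$ & $1+1/\alpha$ & $1+1/\alpha$ & $1/2+2/\alpha$ & $1$\\
$\gamma_U(\alpha)$ & $1/\alpha$ & $1$ & $1$ & $3/2-2/\alpha$\\
\bottomrule
\end{tabular}
\vspace{2mm}
\caption{The exponents of the two factors. Their maximum is $\gamma(\alpha)$.}
\label{tab:exp}
\end{table}

The first row has a simple interpretation. Let $p=\min\{\alpha,2\}$. An entry of $L_n$ is a ratio of two linear forms, each of typical size $n^{1/p}$. The smallest of the $n$ denominators is about $n^{1/p-1}$. The largest numerator is about $n^{1/p}$ or $\|M_n(\xi)\|_{\max}\approx n^{2/\alpha}$, whichever is larger. For $\alpha\ge4$, the entries of $U_n$ reach $n^{3/2+o(1)}$, and $\gamma$ depends on $\alpha$ only through the normalization by $\|M_n(\xi)\|_{\max}$.

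Finally, when the variance is finite, we obtain bounds that do not require a tail exponent to exist.

\begin{theorem}\label{thm:variance}
Let $\xi$ be a non-constant real random variable with finite variance. Then $\pi_\xi>0$ and, almost surely on $\mathcal S$,
\[ n^{1-o(1)}\le\growth(M_n(\xi))\le n^{\frac32+o(1)}. \]
\end{theorem}

By Theorem \ref{thm:main}, both exponents are attained, and no moment of order less than two suffices for the upper bound.

The proofs work with null vectors rather than singular values. We study a null vector by projecting a few columns onto the orthogonal complement of all the others, a device found in \cite{TV10,RV15,NV}. We pass from distance to the lattice to small ball estimates as in \cite{RV08}. To handle heavy tails, we measure the projections in a norm dual to $\ell_p$ and run an induction on scales that alternates between left and right null spaces, so that no bound on the operator norm is needed. Small pivots are produced by a pigeonhole argument in the plane.

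Our results identify exponents only. In particular, for Gaussian entries they are less precise than \cite[Theorem 1.3]{Urs}, and they leave the following question open.

\begin{open}
Suppose that $\P[|\xi|>t]\sim ct^{-\alpha}$ with $0<\alpha<4$. Conditioned on $\mathcal S$, does $\growth(M_n(\xi))$ have a non-degenerate limit law after suitable normalization?
\end{open}

\subsection{Remainder of paper}
Section \ref{sec:sns} shows that $\pi_\xi>0$. Section \ref{sec:null} develops the estimates for null vectors, and Section \ref{sec:growth} uses them to prove Theorems \ref{thm:main}, \ref{thm:factors}, and \ref{thm:variance}.

We write $[n]=\{1,\dots,n\}$, $A_{S,T}$ for the submatrix with rows $S$ and columns $T$, $\bm1$ for the all-ones vector, and $v_j$ or $\bm v(j)$ for the coordinates of $\bm v$. We use the notation $\|\bm v\|_s=(\sum_j|v_j|^s)^{1/s}$ for all $s>0$. Constants may depend on $\xi$ and on parameters described as fixed, and estimates are asserted for all sufficiently large dimensions. In an exponent $O(\delta)$, the implied constant depends only on $\xi$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-K})$ for every fixed $K$. Vectors and subspaces are always chosen as measurable functions of the data that define them.

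\section{Strong Non-Singularity of Random Matrices}\label{sec:sns}

For finitely supported $\xi$, the positivity of $\pi_\xi$ is \cite[Corollary 1.2]{OUW}. The argument given there, which builds on \cite{Kom}, extends to every non-constant $\xi$, and we include it for completeness. It rests on two known results. The first goes back to \cite[Theorem 1.4]{BVW}; for arbitrary real entries, see the determinant version of \cite[Theorem 1.2]{HKS}.

\begin{theorem}[\cite{BVW,HKS}]\label{thm:sing}
If $|\xi|_\infty<1$, there is a $c>0$ such that $\P[\Delta_n=0]\le e^{-cn}$ for all large $n$.
\end{theorem}

\begin{theorem}[Rogozin \cite{Rog}]\label{thm:rog}
Let $\bm z$ be a fixed vector with at least $s$ non-zero entries, and let $\bm y$ have independent entries distributed as $\xi$. Then $\sup_t\P[\bm y^T\bm z=t]\le C/\sqrt{s(1-|\xi|_\infty)}$ for an absolute constant $C$.
\end{theorem}

\begin{lemma}\label{lm:positive}
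If $|\xi|_\infty<1$, then $\pi_\xi>0$.
\end{lemma}

\begin{proof}
Let $\pi_n$ be the probability that $M_n(\xi)$ is strongly non-singular. Condition on an invertible $M=M_n(\xi)$, and put $\bm x=A_{[n],n+1}$ and $\bm y^T=A_{n+1,[n]}$. Then $\Delta_{n+1}=0$ exactly when $A_{n+1,n+1}=\bm y^TM^{-1}\bm x$. This has probability at most $|\xi|_\infty$, so $\pi_n>0$ for all $n$.

Fix $s$. If $M^{-1}\bm x$ has at most $s$ non-zero entries, then $\bm x$ lies in one of $\binom ns$ subspaces of dimension $s$. In each of them, some $s$ coordinates determine the others, so this has probability at most $\binom ns|\xi|_\infty^{n-s}=o(1)$. Otherwise Theorem \ref{thm:rog} applies to $\bm z=M^{-1}\bm x$. Since $s$ is arbitrary, $\pi_{n+1}/\pi_n\to1$, and hence $\pi_n=e^{-o(n)}$. By Theorem \ref{thm:sing}, $\pi_\xi\ge\pi_n-\sum_{k>n}e^{-ck}>0$ for large $n$.
\end{proof}

\section{Null Vectors of Heavy-Tailed Random Matrices}\label{sec:null}

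For the rest of the paper, $\xi$ is non-constant and satisfies one of the following conditions, which also define the number $p$:
\begin{itemize}
\item $\xi$ has tail exponent $\alpha\in(0,2)$, and $p=\alpha$;
\item $\E|\xi|^q<\infty$ for all $q\in(0,2)$, and $p=2$.
\end{itemize}
This covers all three theorems, and $p=\min\{\alpha,2\}$ whenever $\xi$ has a tail exponent $\alpha$. In both cases $\E|\xi|^q<\infty$ for $0<q<p$. Set $\mu=\E\xi$ if $p>1$ and $\mu=0$ if $p\le1$. The letter $\bm x$ denotes a vector of independent copies of $\xi$, of the appropriate dimension.

\begin{definition}
A non-zero vector $\bm w\in\R^n$ is \emph{$\delta$-spread} if at least $n^{1-\delta}$ of its coordinates have magnitude at least $n^{-\delta}\|\bm w\|_\infty$. It is \emph{$\delta$-good} if $\|\bm w\|_\infty=1$ and
\begin{enumerate}[\rm(G1)]
\item $\bm w$ is $\delta$-spread;
\item $|\mu\bm1^T\bm w|\le n^{1/p+\delta}$;
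\item $\P\left[|\bm w^T\bm x|\le\epsilon n^{1/p}\right]\le n^\delta\epsilon+n^{-2}$ for all $\epsilon\ge0$.
\end{enumerate}
\end{definition}

A $\delta$-spread vector satisfies
\begin{equation}\label{eq:spread}
n^{1/p-(1+1/p)\delta}\|\bm w\|_\infty\le\|\bm w\|_p\le n^{1/p}\|\bm w\|_\infty.
\end{equation}
Let $N_{n,d}\subset\R^n$ be the null space of an $(n-d)\times n$ matrix $B$ whose entries are independent copies of $\xi$. The goal of this section is the following statement.

\begin{proposition}\label{prop:null}
Fix $d\ge1$ and $\delta>0$. With overwhelming probability, $\dim N_{n,d}=d$ and every $\bm w\in N_{n,d}$ with $\|\bm w\|_\infty=1$ is $\delta$-good.
\end{proposition}

We first bound the projection of $\bm x$ to a fixed subspace from above and below. We then use these bounds to show that null vectors are spread and have no arithmetic structure.

\subsection{Bounding projections from above}
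For a subspace $E\subset\R^n$, define the seminorm
\[ \|\bm y\|_E=\sup\{|\bm v^T\bm y|:\bm v\in E,\ \|\bm v\|_p\le1\}. \]
It can only decrease when $E$ is replaced by a smaller subspace. Auerbach's classical construction provides convenient coordinates, even when $p<1$.

\begin{lemma}\label{lm:auerbach}
Let $s\in(0,\infty]$. Every $r$-dimensional subspace $E\subset\R^n$ has a basis $\bm u_1,\dots,\bm u_r$ with $\|\bm u_\ell\|_s=1$ and
\[ \|\bm\theta\|_\infty\le\Big\|\sum_{\ell=1}^r\theta_\ell\bm u_\ell\Big\|_s\le r^{1+1/s}\|\bm\theta\|_\infty\qquad\text{for all }\bm\theta\in\R^r. \]
\end{lemma}

\begin{proof}
Among $r$-tuples in $E$ with $\|\bm u_\ell\|_s=1$, choose one spanning a parallelepiped of maximal volume. If $\bm v=\sum_\ell\theta_\ell\bm u_\ell\ne\bm0$, then replacing $\bm u_\ell$ by $\bm v/\|\bm v\|_s$ multiplies the volume by $|\theta_\ell|/\|\bm v\|_s$. This gives the first inequality. The second follows from the subadditivity of $\|\cdot\|_s^{\min\{1,s\}}$.
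\end{proof}

For such a basis with $s=p$, we have
\begin{equation}\label{eq:coords}
\max_\ell|\bm u_\ell^T\bm y|\le\|\bm y\|_E\le r\max_\ell|\bm u_\ell^T\bm y|.
\end{equation}

\begin{lemma}\label{lm:upper}
Fix $\delta>0$ and $q\in(0,p)$. For large $n$, every $\bm v\in\R^n$, and every subspace $E\subset\R^n$ with $\dim E\le\log^3n$,
\[ \E|\bm v^T(\bm x-\mu\bm1)|^q\le(n^\delta\|\bm v\|_p)^q\qquad\text{and}\qquad\P\left[\|\bm x-\mu\bm1\|_E>n^\delta\right]\le n^{-p\delta/4}. \]
\end{lemma}

\begin{proof}
By Jensen's inequality we may increase $q$, and so assume that $1/q<1/p+\delta/2$, and that $q>1$ if $p>1$. Then
\[ \E|\bm v^T(\bm x-\mu\bm1)|^q\le2\,\E|\xi-\mu|^q\,\|\bm v\|_q^q. \]
For $q<1$ this follows from the subadditivity of $|\cdot|^q$. For $1<q<2$ it is the von Bahr--Esseen inequality $\E|\sum X_j|^q\le2\sum\E|X_j|^q$ for independent centered variables \cite{vBE}. The first claim follows because $\|\bm v\|_q\le n^{1/q-1/p}\|\bm v\|_p$.

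Now let $r=\dim E$, and apply the first claim, with parameters $\delta/4$ and $p/2$, to the basis in \eqref{eq:coords}. Markov's inequality and a union bound give
\[ \P\left[\|\bm x-\mu\bm1\|_E>n^\delta\right]\le r\,(rn^{-3\delta/4})^{p/2}\le n^{-p\delta/4}.\qedhere \]
\end{proof}

\subsection{Bounding projections from below}
Let $\tilde\xi$ be the difference of two independent copies of $\xi$, and fix $0<a<b$ with
\[ \rho:=\P[a\le|\tilde\xi|\le b]>0. \]
If $t_0$ is a median of $|\xi|$, then $\frac12\P[|\xi|>t+t_0]\le\P[|\tilde\xi|>t]\le2\P[|\xi|>t/2]$. Hence, if $\xi$ has a tail exponent, $\tilde\xi$ has the same one. Define
\[ \Phi(\bm v)=\big|\E e^{i\bm v^T\bm x}\big|\qquad\text{and}\qquad\psi(u)=\E\big[1-\cos(u\tilde\xi)\big]. \]
Since $|\E e^{iu\xi}|^2=1-\psi(u)$, we have
\begin{equation}\label{eq:phi}
\Phi(\bm v)\le\exp\Big\{-\frac12\sum_j\psi(v_j)\Big\}.
\end{equation}

\begin{lemma}\label{lm:flat}
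Fix $\delta>0$. For large $n$, every $\bm v\in\R^n$ with $\|\bm v\|_\infty\le1/b$ and $\|\bm v\|_p\ge n^\delta$ satisfies $\Phi(\bm v)\le e^{-\log^2n}$.
\end{lemma}

\begin{proof}
We use $1-\cos t\ge t^2/4$ for $|t|\le1$. This gives $\psi(u)\ge\rho a^2u^2/4$ for $|u|\le1/b$. If $p<2$, it also gives, for fixed $\eta\in(0,1)$ and $u\to0$,
\[ \psi(u)\ge\tfrac14|u|^{2\eta}\,\P\big[|u|^{\eta-1}<|\tilde\xi|\le|u|^{-1}\big]=|u|^{2\eta+p(1-\eta)+o(1)}. \]
In either case there is a $c_\eta>0$ with $\psi(u)\ge c_\eta|u|^{p+2\eta}$ for all $|u|\le1/b$. For sufficiently small $\eta$, H\"older's inequality gives
\[ \|\bm v\|_{p+2\eta}\ge n^{1/(p+2\eta)-1/p}\|\bm v\|_p\ge n^{\delta/2}. \]
Therefore $\sum_j\psi(v_j)\ge c_\eta n^{p\delta/2}$, and \eqref{eq:phi} finishes the proof.
\end{proof}

For discrete $\xi$, the function $\Phi$ can be large again at vectors with large coordinates. The next definition rules this out up to a given scale.

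\begin{definition}
A subspace $E\subset\R^n$ is \emph{$(\delta,\beta)$-smooth} if $\Phi(\bm v)\le e^{-\log^2n}$ for all $\bm v\in E$ with $n^\delta\le\|\bm v\|_p\le n^\beta$.
\end{definition}

\begin{lemma}\label{lm:esseen}
Fix $\delta,\beta>0$ and an integer $r\ge1$. There is a constant $C$ such that, if $E\subset\R^n$ is $(\delta,\beta)$-smooth and $\dim E\ge r$, then
\[ \P\left[\|\bm x-\bm y\|_E\le\epsilon\right]\le C(n^\delta\epsilon)^r\qquad\text{for all }\bm y\in\R^n\text{ and }\epsilon\ge n^{-\beta}. \]
\end{lemma}

\begin{proof}
Esseen's inequality (see \cite[Lemma 7.17]{TVbook}) states that, for a random vector $\bm X\in\R^r$ and $t>0$,
\[ \sup_{\bm z}\P\left[\|\bm X-\bm z\|_\infty\le t\right]\le C_rt^r\int_{\|\bm\theta\|_\infty\le1/t}\big|\E e^{i\bm\theta^T\bm X}\big|\,d\bm\theta. \]
We may assume that $\dim E=r$. Take $\bm X=(\bm u_\ell^T\bm x)_{\ell\in[r]}$, with the basis in \eqref{eq:coords}, and $t=r^{1+1/p}\epsilon$. The integrand is $\Phi(\sum_\ell\theta_\ell\bm u_\ell)$. By Lemma \ref{lm:auerbach} and smoothness, it is at most $e^{-\log^2n}$ unless $\|\bm\theta\|_\infty<n^\delta$. The probability in question is therefore $O((n^\delta\epsilon)^r+e^{-\log^2n})$, and the second term is $O(\epsilon^r)$.
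\end{proof}

A weaker estimate holds for every subspace of large enough dimension, smooth or not.

\begin{lemma}\label{lm:lower}
Fix $\delta,K>0$. For large $n$ and every subspace $E\subset\R^n$ with $\dim E\ge2\log^2n$, we have $\P[\|\bm x\|_E\le n^{-\delta}]\le n^{-K}$.
\end{lemma}

\begin{proof}
Let $h=\lceil\log^2n\rceil$. We select indices greedily. Given $j_1,\dots,j_{\ell-1}$, let $E_\ell$ consist of the vectors in $E$ that vanish at these indices. If possible, choose $\bm u_\ell\in E_\ell$ and $j_\ell$ with $\|\bm u_\ell\|_p=1$ and $|\bm u_\ell(j_\ell)|\ge n^{-\delta/2}$.

Suppose that $h$ steps are completed. Condition on the unselected coordinates of $\bm x$, and reveal $x_{j_h},\dots,x_{j_1}$ in that order. The form $\bm u_\ell^T\bm x$ does not involve $x_{j_1},\dots,x_{j_{\ell-1}}$. Hence the condition $|\bm u_\ell^T\bm x|\le n^{-\delta}$ confines $x_{j_\ell}$ to an already determined interval of length at most $2n^{-\delta/2}<a$. Such an interval has probability at most $\sqrt{1-\rho}$, because two copies of $\xi$ lying in it differ by less than $a$. Thus $\P[\|\bm x\|_E\le n^{-\delta}]\le(1-\rho)^{h/2}\le n^{-K}$.

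Suppose instead that step $\ell\le h$ is impossible. Then $\dim E_\ell\ge\log^2n$, and $\|\bm v\|_\infty\le n^{-\delta/2}\|\bm v\|_p$ for all $\bm v\in E_\ell$. By Lemma \ref{lm:flat}, $E_\ell$ is $(\delta/6,\delta/3)$-smooth. Lemma \ref{lm:esseen}, applied to $E_\ell$ with $\epsilon=n^{-\delta/3}$ and a fixed $r>6K/\delta$, gives the claim.
\end{proof}

\subsection{Null vectors are spread}
Let $\bm c_1,\dots,\bm c_n\in\R^{n-d}$ be the columns of $B$. For $m>d+1$, the vectors in $\R^{n-d}$ orthogonal to $\bm1,\bm c_{m+1},\dots,\bm c_n$ form a space of dimension at least $m-d-1$. Let $H_m$ be a subspace of it of dimension exactly $m-d-1$. Then $H_m$ is independent of $\bm c_1,\dots,\bm c_m$, and
\begin{equation}\label{eq:relation}
\sum_{j=1}^mw_j\,\bm v^T\bm c_j=0\qquad\text{for all }\bm w\in N_{n,d}\text{ and }\bm v\in H_m.
\end{equation}
Since $H_m\perp\bm1$, we have $\|\bm c_j\|_{H_m}=\|\bm c_j-\mu\bm1\|_{H_m}$. For fixed $\delta>0$ and $m=O(\log^2n)$, Lemma \ref{lm:upper} therefore gives
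\begin{equation}\label{eq:bigcol}
\P\left[\|\bm c_j\|_{H_m}>n^\delta\,\middle|\,\bm c_{m+1},\dots,\bm c_n\right]\le2n^{-p\delta/4},
\end{equation}
and these events are conditionally independent for $j\in[m]$.

\begin{lemma}\label{lm:spread}
Fix $d\ge1$ and $\delta>0$. With overwhelming probability, every non-zero vector in $N_{n,d}$ is $\delta$-spread.
\end{lemma}

\begin{proof}
Let $m=\lceil5\log^2n\rceil$, and let $\mathcal E$ be the event that some $\bm w\in N_{n,d}$ has $w_1=1$ and $|w_j|\le n^{-\delta}$ for $2\le j\le m$. Define
\[ T=\{2\le j\le m:\|\bm c_j\|_{H_m}>n^{\delta/4}\},\qquad E=\{\bm v\in H_m:\bm v\perp\bm c_j\text{ for all }j\in T\}. \]
By \eqref{eq:bigcol}, $\P[|T|\ge m/2]\le2^m(2n^{-p\delta/16})^{m/2}$. So w.o.p.\ $\dim E\ge m/2-d-1\ge2\log^2n$. On $\mathcal E$, relation \eqref{eq:relation} gives
\[ \|\bm c_1\|_E\le m\,n^{-\delta}n^{\delta/4}\le n^{-\delta/2}. \]
Since $E$ is independent of $\bm c_1$, Lemma \ref{lm:lower} shows that $\P[\mathcal E]=O(n^{-K})$ for every $K$.

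Now suppose that $N_{n,d}$ contains a non-zero vector that is not $\delta$-spread, and permute the columns of $B$ uniformly at random. With probability at least
\[ \frac1n\left(1-\frac{mn^{1-\delta}}{n-1}\right)\ge\frac1{2n}, \]
a largest coordinate of this vector moves to position $1$, while positions $2,\dots,m$ receive coordinates at most $n^{-\delta}$ times as large. The permuted matrix then lies in $\mathcal E$. It has the same law as $B$, so the lemma fails with probability at most $2n\P[\mathcal E]$.
\end{proof}

\subsection{Null spaces are smooth}
The next lemma is the heart of the argument. A null vector close to the lattice yields an approximate integer relation among a few projected columns. Such a relation is unlikely if the space onto which we project is smooth. That space lies in the null space of a transposed submatrix, which allows an induction on the scale.

\begin{lemma}\label{lm:smooth}
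Fix $d\ge1$ and $\delta,\beta>0$. With overwhelming probability, $N_{n,d}$ is $(\delta,\beta)$-smooth.
\end{lemma}

\begin{proof}
By Lemma \ref{lm:spread}, \eqref{eq:spread}, and $1/p\ge1/2$, w.o.p.
\begin{equation}\label{eq:twofifths}
\|\bm v\|_\infty\le n^{-2/5}\|\bm v\|_p\qquad\text{for all }\bm v\in N_{n,d}.
\end{equation}
Together with Lemma \ref{lm:flat}, this proves the case $\beta=1/4$. Assume that the lemma holds for some $\beta\ge1/4$ and all $d$ and $\delta$. It suffices to deduce it for $\beta+1/4$. We claim that, w.o.p.,
\begin{equation}\label{eq:far}
\dist(\bm w,\Z^n)\ge n^{1/4}\quad\text{for all }\bm w\in N_{n,d}\text{ with }\frac a{2\pi b}\le\|\bm w\|_\infty\le n^{\beta-1/8},
\end{equation}
where the distance is Euclidean.

\smallskip
\emph{Step 1: the claim completes the induction.} Assume \eqref{eq:twofifths} and \eqref{eq:far}, and let $\bm v\in N_{n,d}$ satisfy $n^\delta\le\|\bm v\|_p\le n^{\beta+1/4}$. If $\|\bm v\|_\infty\le1/b$, then Lemma \ref{lm:flat} applies. Otherwise $1/b<\|\bm v\|_\infty\le n^{\beta-3/20}$, so \eqref{eq:far} applies to $t\bm v/(2\pi)$ whenever $a\le|t|\le b$. Since $1-\cos(2\pi s)\ge8\,\dist(s,\Z)^2$, we get $\sum_j\psi(v_j)\ge8\rho n^{1/2}$. By \eqref{eq:phi}, $\Phi(\bm v)\le e^{-\log^2n}$.

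\smallskip
\emph{Step 2: a fixed set of coordinates.} Fix a large integer $m>d+1$. Let $\mathcal E$ be the event that there are $\bm w\in N_{n,d}$ and integers $z_1,\dots,z_{2m}$ with
\[ 1\le|z_j|\le2n^{\beta-1/8}\qquad\text{and}\qquad|w_j-z_j|\le n^{-1/16}\qquad\text{for all }j\in[2m]. \]
We show that, if $m$ is large enough in terms of $\beta$ and $d$, then
\begin{equation}\label{eq:PE}
\P[\mathcal E]=O(n^{-pm/256}).
\end{equation}

The space $H=H_{2m}$ lies in the null space of the $(n-2m)\times(n-d)$ matrix with rows $\bm c_{2m+1}^T,\dots,\bm c_n^T$. That null space is a copy of $N_{n-d,2m-d}$, so $H$ is $(1/64,\beta)$-smooth w.o.p.\ by the induction hypothesis. Condition on columns $\bm c_{2m+1},\dots,\bm c_n$ for which this holds. For $J\subset[2m]$ with $|J|=m$, put
\[ E_J=\{\bm v\in H:\bm v\perp\bm c_j\text{ for all }j\in[2m]\setminus J\}. \]
This space is $(1/64,\beta)$-smooth, has dimension at least $r:=m-d-1$, and is independent of the columns in $J$.

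By \eqref{eq:bigcol}, outside an event of probability $O(n^{-pm/256})$ there is such a set $J$ with $\|\bm c_j\|_H\le n^{1/64}$ for all $j\in J$. If $\mathcal E$ also occurs, then \eqref{eq:relation} gives
\begin{equation}\label{eq:intrel}
\Big\|\sum_{j\in J}z_j\bm c_j\Big\|_{E_J}=\Big\|\sum_{j\in J}(z_j-w_j)\bm c_j\Big\|_{E_J}\le mn^{-3/64}.
\end{equation}
Fix $J$ and $(z_j)_{j\in J}$, and let $D=\max_{j\in J}|z_j|$ be attained at $j_0$. Given all columns except $\bm c_{j_0}$, the bound on the left side of \eqref{eq:intrel} says that $\|\bm c_{j_0}-\bm y\|_{E_J}\le\epsilon$ for a fixed $\bm y$, where
\[ \epsilon=mn^{-3/64}/D\ge(n-d)^{-\beta}. \]
By Lemma \ref{lm:esseen}, this has probability $O(n^{-r/32}D^{-r})$. There are $O(1)$ sets $J$, and $O(D^{m-1})$ integer vectors $(z_j)_{j\in J}$ with a given $D$. The total probability is therefore
\[ O\Big(n^{-r/32}\sum_{D\le2n^\beta}D^d\Big)=O\big(n^{\beta(d+1)-(m-d-1)/32}\big). \]
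Since $p/256<1/32$, this proves \eqref{eq:PE} for large $m$.

\smallskip
\emph{Step 3: proof of the claim.} Let $\delta_1=p/1024$, and suppose that \eqref{eq:far} is violated by a $\delta_1$-spread vector $\bm w$. At most $n^{5/8}$ coordinates of $\bm w$ are farther than $n^{-1/16}$ from $\Z$. At least $n^{1-\delta_1}$ coordinates have magnitude at least $an^{-\delta_1}/(2\pi b)>n^{-1/16}$. So at least $n^{1-\delta_1}/2$ coordinates are within $n^{-1/16}$ of a non-zero integer, necessarily of magnitude at most $2n^{\beta-1/8}$.

A uniformly random permutation of the columns fills the first $2m$ positions with such coordinates with probability at least $(n^{-\delta_1}/4)^{2m}=4^{-2m}n^{-pm/512}$. The permuted matrix then lies in $\mathcal E$. By \eqref{eq:PE}, a $\delta_1$-spread violation of \eqref{eq:far} has probability $O(n^{-pm/512})$. Since $m$ is arbitrary, Lemma \ref{lm:spread} shows that \eqref{eq:far} holds w.o.p.
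\end{proof}

\subsection{Proof of Proposition \ref{prop:null}}
It remains to control the rank and the mean, and to collect the estimates.

\begin{proof}[Proof of Proposition \ref{prop:null}]
If $\dim N_{n,d}>d$, then some row $\bm r^T$ of $B$ lies in the span of the others. This means that $\|\bm r\|_{N'}=0$, where $N'$ is the null space of the other rows. The space $N'$ is a copy of $N_{n,d+1}$ and is independent of $\bm r$. By Lemmas \ref{lm:smooth} and \ref{lm:esseen}, the event $\|\bm r\|_{N'}=0$ has probability $O(n^{1-\beta})$ for every fixed $\beta$. A union bound over the rows shows that $\dim N_{n,d}=d$ w.o.p.

Property (G1) is Lemma \ref{lm:spread}. For (G2), fix $m$ and delete the first $m$ rows of $B$. The remaining rows have a null space $N''\supset N_{n,d}$, which has dimension $d+m$ w.o.p. Given this, Lemma \ref{lm:upper} shows that, with probability at least $1-n^{-p\delta m/4}$, some deleted row $\bm r^T$ has $\|\bm r-\mu\bm1\|_{N''}\le n^\delta$. Every $\bm w\in N_{n,d}$ with $\|\bm w\|_\infty=1$ then satisfies
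\[ |\mu\bm1^T\bm w|=|\bm w^T(\bm r-\mu\bm1)|\le n^\delta\|\bm w\|_p\le n^{1/p+\delta}. \]
As $m$ is arbitrary, (G2) holds w.o.p.

For (G3), fix $\delta'\in(0,1)$ with $(2+1/p)\delta'<\delta$. With overwhelming probability, $N_{n,d}$ is $(\delta',3)$-smooth and its non-zero vectors are $\delta'$-spread. If $E$ is the line spanned by $\bm w$, then $\|\bm x\|_E=|\bm w^T\bm x|/\|\bm w\|_p$. By \eqref{eq:spread} and Lemma \ref{lm:esseen},
\[ \P\left[|\bm w^T\bm x|\le\epsilon n^{1/p}\right]\le Cn^{\delta'}\big(\epsilon n^{(1+1/p)\delta'}+n^{-3}\big)\le n^\delta\epsilon+n^{-2}.\qedhere \]
\end{proof}

\section{LU Factorization of Heavy-Tailed Random Matrices}\label{sec:growth}

We now write the entries of the two factors as ratios built from null vectors, and estimate the numerators and denominators in both directions. We keep the assumptions of Section \ref{sec:null} and set $\sigma=\min\{1,p\}$.

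\subsection{From null vectors to growth factor}
For $k\ge1$, choose $\bm w_k,\bm v_k\in\R^k$ with
\[ A_{[k-1],[k]}\bm w_k=\bm0,\qquad\bm v_k^TA_{[k],[k-1]}=\bm0^T,\qquad\|\bm w_k\|_\infty=\|\bm v_k\|_\infty=1, \]
each as a function of the submatrix that defines it. For fixed $\delta$, Proposition \ref{prop:null} shows that both vectors are $\delta$-good with probability $1-O(k^{-K})$ for every $K$. For $i,j\ge k$, put
\[ Y_{ik}=A_{i,[k]}\bm w_k\qquad\text{and}\qquad Z_{kj}=\bm v_k^TA_{[k],j}. \]
Given the first $k-1$ rows of $A$, the variables $Y_{ik}$, $i\ge k$, are independent copies of $\bm w_k^T\bm x$. The transposed statement holds for the $Z_{kj}$. The following identities are standard; compare \cite[Lemma 2.7]{OUW} and \cite[Lemma 3.1]{Urs}.

\begin{lemma}\label{lm:identities}
For every $k\ge1$,
\begin{equation}\label{eq:twoterm}
\bm v_{k+1}(k)\,Y_{kk}+\bm v_{k+1}(k+1)\,Y_{k+1,k}=0.
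\end{equation}
On $\mathcal S$, the numbers $Y_{kk}$ and $\bm v_k(k)$ are non-zero and, for $k\le i,j\le n$,
\begin{equation}\label{eq:LU}
(L_n)_{ik}=\frac{Y_{ik}}{Y_{kk}}\qquad\text{and}\qquad(U_n)_{kj}=\frac{Z_{kj}}{\bm v_k(k)}.
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{eq:twoterm} is the equation $\bm v_{k+1}^TA_{[k+1],[k]}\bm w_k=0$. On $\mathcal S$, the matrix $M_k(\xi)$ is invertible and $M_k(\xi)\bm w_k=Y_{kk}\bm e_k$, so $Y_{kk}\ne0$. Moreover, $U_k\bm w_k=Y_{kk}L_k^{-1}\bm e_k=Y_{kk}\bm e_k$. Hence $A_{[n],[k]}\bm w_k$ is $Y_{kk}$ times column $k$ of $L_n$.

Row $k$ of $L_n^{-1}$ is supported on $[k]$, has $k$th entry one, and annihilates the first $k-1$ columns of $M_n(\xi)$. Since $A_{[k],[k-1]}$ has rank $k-1$, the restriction of this row to $[k]$ is a multiple of $\bm v_k^T$. So $\bm v_k(k)\ne0$, the restriction equals $\bm v_k^T/\bm v_k(k)$, and the formula for $U_n=L_n^{-1}M_n(\xi)$ follows.
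\end{proof}

We also need the size of the entries of $A$.

\begin{lemma}\label{lm:entries}
Let $\nu\in(0,\infty]$ and $\delta>0$. If $\E|\xi|^q<\infty$ for all $q\in(0,\nu)$, then almost surely $\sup_{i,j}|A_{ij}|/(ij)^{1/\nu+\delta}<\infty$. If $\xi$ has tail exponent $\alpha$, then almost surely $\|M_n(\xi)\|_{\max}=n^{2/\alpha+o(1)}$.
\end{lemma}

\begin{proof}
Choose $q<\nu$ with $q(1/\nu+\delta)>1$. By Markov's inequality, the sum $\sum_{i,j}\P[|\xi|>(ij)^{1/\nu+\delta}]$ is finite, so the Borel--Cantelli lemma gives the first claim. Taking $\nu=\alpha$ gives the upper bound in the second. For $\alpha<\infty$ and small $\delta$,
\[ \P\left[\|M_n(\xi)\|_{\max}\le n^{(2-\delta)/\alpha}\right]\le\exp\{-n^{\delta+o(1)}\}, \]
which is summable. For $\alpha=\infty$, it is enough that $A$ almost surely has a non-zero entry.
\end{proof}

\subsection{Bounding growth from above}
We begin with the denominators in \eqref{eq:LU}.

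\begin{lemma}\label{lm:denominators}
Almost surely, as $k\to\infty$,
\[ |Y_{kk}|\ge k^{1/p-1-o(1)}\qquad\text{and}\qquad|\bm v_k(k)|\ge k^{-1/\sigma-o(1)}. \]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. By (G3), $\P[|Y_{kk}|\le k^{1/p-1-2\delta}]\le k^{-1-\delta}+2k^{-2}$ for large $k$. The Borel--Cantelli lemma gives the first bound.

For the second, fix $q\in(0,\sigma)$ and condition on a $\delta$-good $\bm w_k$. Lemma \ref{lm:upper} and (G2) give $\E|Y_{k+1,k}|^q\le2k^{q(1/p+\delta)}$. By (G3) and the inequality $\min\{1,t\}\le t^q$, for every $s>0$,
\begin{equation}\label{eq:ratio}
\P\left[|Y_{kk}|\le s|Y_{k+1,k}|\right]\le\E\big(k^{\delta-1/p}s|Y_{k+1,k}|\big)^q+k^{-2}\le2k^{2\delta}s^q+k^{-2}.
\end{equation}
Removing the conditioning adds at most $k^{-2}$.

Let $\epsilon=k^{-(1+5\delta)/q}$. Let $\mathcal E$ be the event that $A_{[k+1],[k]}$ has rank $k$, the vector $\bm v_{k+1}$ is $\delta$-spread, and $|\bm v_{k+1}(k+1)|\le\epsilon$. For $i\in[k]$, put
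\[ \mathcal E_i=\mathcal E\cap\{|\bm v_{k+1}(i)|\ge(k+1)^{-\delta}\}. \]
When the rank is $k$, the vector $\bm v_{k+1}$ is unique up to sign. Permuting the first $k$ rows therefore shows that all the $\mathcal E_i$ have the same probability. On $\mathcal E$, at least $k^{1-\delta}$ of them occur, so $\P[\mathcal E]\le k^\delta\P[\mathcal E_k]$. By \eqref{eq:twoterm}, the event $\mathcal E_k$ implies $|Y_{kk}|\le\epsilon(k+1)^\delta|Y_{k+1,k}|$. Now \eqref{eq:ratio} gives
\[ \P[\mathcal E]=O(k^{4\delta}\epsilon^q+k^{\delta-2})=O(k^{-1-\delta}+k^{\delta-2}). \]
By Proposition \ref{prop:null} and the Borel--Cantelli lemma, almost surely $|\bm v_{k+1}(k+1)|>k^{-(1+5\delta)/q}$ for large $k$. Let $\delta\to0$ and $q\to\sigma$ along sequences.
\end{proof}

A numerator can be much larger than its typical size only if one of the entries in it is large.

\begin{lemma}\label{lm:numerators}
Fix $\delta>0$. Almost surely, for all large $n$ and all $1\le k\le i\le n$,
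\[ |Y_{ik}|\le n^{2\delta}\Big(k^{1/p}+\max_{j\le k}|A_{ij}|\Big)\qquad\text{and}\qquad|Z_{ki}|\le n^{2\delta}\Big(k^{1/p}+\max_{j\le k}|A_{ji}|\Big). \]
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $Y_{ik}$. Fix $q<p$ with $1/q<1/p+\delta$, and with $q>1$ if $p>1$. Put $C_q=\E|\xi|^q$, $\tau=k^{1/q}$, and $h=\lceil\log^2n\rceil$. Let $\bm x'$ be obtained from $\bm x\in\R^k$ by setting the entries of magnitude greater than $\tau$ to zero. Then
\[ k\,\P[x_1\ne x_1']\le C_q,\qquad k\,\E(x_1')^2\le C_q\tau^2,\qquad k\,|\E x_1'-\mu|\le C_q\tau. \]
For the last bound we use $|x_1'|\le\tau^{1-q}|x_1|^q$ if $p\le1$, and $|x_1-x_1'|\le\tau^{1-q}|x_1|^q$ if $p>1$.

The vectors $\bm x$ and $\bm x'$ differ in $h$ or more places with probability at most $C_q^h/h!$. For fixed $\bm w$ with $\|\bm w\|_\infty=1$, Bernstein's inequality gives
\[ \P\left[|\bm w^T(\bm x'-\E\bm x')|>h\tau\right]\le2\exp\left\{-\frac{h^2}{2C_q+4h/3}\right\}. \]
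Thus, with probability $1-O(n^{-4})$, uniformly in $k\le n$ and $\bm w$,
\[ |\bm w^T\bm x|\le|\mu\bm1^T\bm w|+(C_q+h)\tau+h\|\bm x\|_\infty. \]
Apply this to $\bm w_k$ and the independent row $A_{i,[k]}$, take a union bound over $k\le i\le n$, and use the Borel--Cantelli lemma. The result follows because $\tau\le n^\delta k^{1/p}$, and because (G2) implies that $\sup_k|\mu\bm1^T\bm w_k|/k^{1/p+\delta}$ is almost surely finite.
\end{proof}

\begin{lemma}\label{lm:growth_upper}
Suppose that $\nu\in(0,\infty]$ satisfies $\min\{\nu,2\}=p$, and that $\E|\xi|^q<\infty$ for all $q\in(0,\nu)$. Almost surely on $\mathcal S$,
\begin{align*}
\|L_n\|_{\max}&\le n^{1-1/p+o(1)}\big(n^{1/p}+n^{2/\nu}\big),\\
\|U_n\|_{\max}&\le n^{1/\sigma+o(1)}\big(n^{1/p}+\|M_n(\xi)\|_{\max}\big).
\end{align*}
\end{lemma}

\begin{proof}
Fix $\delta>0$. On $\mathcal S$ no denominator in \eqref{eq:LU} vanishes. Lemma \ref{lm:denominators} therefore provides a random $c>0$ such that
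\[ |Y_{kk}|\ge ck^{1/p-1-\delta}\qquad\text{and}\qquad|\bm v_k(k)|\ge ck^{-1/\sigma-\delta}\qquad\text{for all }k\ge1. \]
The bound for $U_n$ now follows from \eqref{eq:LU} and Lemma \ref{lm:numerators}. For $L_n$ we also use Lemma \ref{lm:entries}, and find that, for large $n$ and $k\le i\le n$,
\[ |(L_n)_{ik}|\le n^{O(\delta)}\big(k+n^{1/\nu}k^{1-1/p+1/\nu}\big). \]
The exponent $1-1/p+1/\nu$ is positive, since either $\nu=p$ or $p=2$. So the right side is largest at $k=n$. Let $\delta\to0$.
\end{proof}

\subsection{Bounding growth from below}
In this subsection $\delta\in(0,1/10)$ is fixed. We first record the typical values and the large values of a good linear form.

\begin{lemma}\label{lm:values}
Let $n$ be large, let $n/4\le k\le n$, and let $\bm w\in\R^k$ be $\delta$-good. Then
\begin{equation}\label{eq:typical}
\P\left[n^{1/p-3\delta}\le|\bm w^T\bm x|\le n^{1/p+2\delta}\right]\ge\tfrac34.
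\end{equation}
If $\xi$ has tail exponent $\alpha<\infty$, then also
\begin{equation}\label{eq:large}
\P\left[|\bm w^T\bm x|\ge n^{(2-3\delta)/\alpha-\delta}\right]\ge n^{\delta-1}.
\end{equation}
\end{lemma}

\begin{proof}
The lower bound in \eqref{eq:typical} fails with probability $o(1)$ by (G3). The upper bound fails with probability $o(1)$ by (G2) and Lemma \ref{lm:upper}.

For \eqref{eq:large}, let $t=n^{(2-3\delta)/\alpha-\delta}$, and let $\tilde\xi_1,\dots,\tilde\xi_k$ be independent copies of $\tilde\xi$. L\'evy's inequality states that $\P[\max_j|X_j|>s]\le2\P[|\sum_jX_j|>s]$ for independent symmetric $X_j$ \cite[Proposition 2.3]{LT}. Hence
\[ \P\left[|\bm w^T\bm x|\ge t\right]\ge\tfrac12\P\Big[\Big|\sum_jw_j\tilde\xi_j\Big|>2t\Big]\ge\tfrac14\P\Big[\max_j|w_j\tilde\xi_j|>2t\Big]. \]
By (G1), at least $k^{1-\delta}$ indices have $|w_j|\ge n^{-\delta}$. Each of them independently satisfies $|\tilde\xi_j|>2tn^\delta$ with probability $n^{-2+3\delta+o(1)}$. The right side is therefore at least $n^{-1+2\delta+o(1)}$.
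\end{proof}

Next we show that Lemma \ref{lm:denominators} is sharp. The key point is that two independent random vectors in the plane with a common law, whatever it may be, are parallel to within an angle $\epsilon$ with probability at least of order $\epsilon$.

\begin{lemma}\label{lm:small}
Let $m=\lfloor n/2\rfloor$. With overwhelming probability, either $M_m(\xi)$ is not strongly non-singular, or there are integers $k,k'\in[n/4,m]$ with
\[ |Y_{kk}|\le n^{1/p-1+O(\delta)}\qquad\text{and}\qquad|\bm v_{k'}(k')|\le n^{-1/\sigma+O(\delta)}. \]
\end{lemma}

\begin{proof}
Let $\mathcal F_k$ be the $\sigma$-algebra generated by the first $k$ rows of $A$. Let $I$ be the set of multiples of three in $[n/4,m-1]$, so that $|I|\ge n/13$. For $k\in I$, let $\mathcal G_k\in\mathcal F_{k-2}$ be the event that the null space $N$ of $A_{[k-2],[k]}$ has dimension two and that every $\bm w\in N$ with $\|\bm w\|_\infty=1$ is $\delta$-good. By Proposition \ref{prop:null}, w.o.p.\ all the events $\mathcal G_k$ occur. Define
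\[ \mathcal A_k=\{\Delta_k=0\}\cup\left\{|Y_{kk}|\le n^{1/p-1+4\delta},\ |Y_{k+1,k}|\ge n^{1/p-3\delta}\right\}\in\mathcal F_{k+1}. \]
We claim that
\begin{equation}\label{eq:trial}
\P[\mathcal A_k\mid\mathcal F_{k-2}]\ge\tfrac18n^{\delta-1}\qquad\text{on }\mathcal G_k.
\end{equation}

Condition on $\mathcal F_{k-2}$ and assume $\mathcal G_k$. Let $\bm u_1,\bm u_2$ be the basis of $N$ given by Lemma \ref{lm:auerbach} with $s=\infty$. The planar vectors
\[ \bm X=(A_{k-1,[k]}\bm u_1,\,A_{k-1,[k]}\bm u_2)\qquad\text{and}\qquad\bm X'=(A_{k,[k]}\bm u_1,\,A_{k,[k]}\bm u_2) \]
are independent and identically distributed. By \eqref{eq:typical}, each lies in the disc of radius $R=2n^{1/p+2\delta}$ about the origin with probability at least $1/2$. Partition this disc into $Q=\lceil n^{1-\delta}\rceil$ sectors of equal angle, assigning the origin to one of them. By the Cauchy--Schwarz inequality, $\bm X$ and $\bm X'$ lie in the same sector with probability at least $1/(4Q)$.

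Suppose that they do. If $\bm X=\bm0$, then the first $k-1$ rows of $M_k(\xi)$ annihilate the plane $N$, and $\Delta_k=0$. Otherwise, write $\bm w_k=\theta_1\bm u_1+\theta_2\bm u_2$. Then $\|\bm\theta\|_\infty\le1$ and $\bm\theta\perp\bm X$, so
\[ |Y_{kk}|=|\bm\theta^T\bm X'|\le\sqrt2\,R\cdot\frac{2\pi}Q\le n^{1/p-1+4\delta}. \]
The vector $\bm w_k\in N$ is $\delta$-good. By \eqref{eq:typical}, the bound $|Y_{k+1,k}|\ge n^{1/p-3\delta}$ has probability at least $3/4$ given $\mathcal F_k$. The conditional probability of $\mathcal A_k$ is thus at least $3/(16Q)$, which proves \eqref{eq:trial}.

Consecutive elements of $I$ differ by three, so successive conditioning yields
\[ \P\Big[\bigcap_{k\in I}(\mathcal G_k\setminus\mathcal A_k)\Big]\le\big(1-\tfrac18n^{\delta-1}\big)^{n/13}\le e^{-n^\delta/104}. \]
Hence w.o.p.\ some $\mathcal A_k$ occurs. If $M_m(\xi)$ is strongly non-singular, this gives the required $k$. By \eqref{eq:twoterm}, it also gives
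\[ |\bm v_{k+1}(k+1)|\le|Y_{kk}|/|Y_{k+1,k}|\le n^{-1+7\delta}, \]
so we may take $k'=k+1$ when $p\ge1$.

When $p<1$, we have $\sigma=p=\alpha$, and we find $k'$ using the events
\[ \mathcal B_k=\left\{|Y_{kk}|\le n^{1/p+2\delta},\ |Y_{k+1,k}|\ge n^{(2-3\delta)/p-\delta}\right\}\in\mathcal F_{k+1}. \]
Conditioning first on $\mathcal F_{k-1}$, Lemma \ref{lm:values} gives $\P[\mathcal B_k\mid\mathcal F_{k-2}]\ge\frac34n^{\delta-1}$ on $\mathcal G_k$. As before, w.o.p.\ some $\mathcal B_k$ with $k\in I$ occurs. For that index, \eqref{eq:twoterm} gives $|\bm v_{k+1}(k+1)|\le n^{-1/p+O(\delta)}$.
\end{proof}

The rows and columns that were not used in Lemma \ref{lm:small} supply large numerators.

\begin{lemma}\label{lm:growth_lower}
Let $\kappa=\max\{1/p,2/\alpha\}$ if $\xi$ has tail exponent $\alpha$, and let $\kappa=1/p$ if it has no tail exponent. Almost surely on $\mathcal S$,
\[ \|L_n\|_{\max}\ge n^{1-1/p+\kappa-o(1)}\qquad\text{and}\qquad\|U_n\|_{\max}\ge n^{1/\sigma+\kappa-o(1)}. \]
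\end{lemma}

\begin{proof}
Let $m=\lfloor n/2\rfloor$. By Lemma \ref{lm:small} and Proposition \ref{prop:null}, w.o.p.\ either $M_m(\xi)$ is not strongly non-singular, or there are $k,k'$ as in Lemma \ref{lm:small} for which $\bm w_k$ and $\bm v_{k'}$ are $\delta$-good. Condition on an outcome of $M_m(\xi)$ of the second kind, and fix such $k$ and $k'$.

The variables $Y_{ik}$, $m<i\le n$, are independent copies of $\bm w_k^T\bm x$, and the variables $Z_{k'j}$, $m<j\le n$, are independent copies of $\bm v_{k'}^T\bm x$. By Lemma \ref{lm:values}, each has magnitude at least $n^{\kappa-O(\delta)}$ with probability at least $n^{\delta-1}$. So both families contain such a value, except with probability at most $2e^{-n^\delta/2}$. In that case, on $\mathcal S$, formula \eqref{eq:LU} gives
\[ \|L_n\|_{\max}\ge n^{1-1/p+\kappa-O(\delta)}\qquad\text{and}\qquad\|U_n\|_{\max}\ge n^{1/\sigma+\kappa-O(\delta)}. \]
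The exceptional probabilities are summable in $n$. Apply the Borel--Cantelli lemma and let $\delta\to0$ along a sequence.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main}, \ref{thm:factors}, and \ref{thm:variance}}
The three theorems follow by comparing Lemmas \ref{lm:growth_upper} and \ref{lm:growth_lower}.

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:factors}]
Lemma \ref{lm:positive} gives $\pi_\xi>0$. We have $p=\min\{\alpha,2\}$ and $\sigma=\min\{\alpha,1\}$, and $\|M_n(\xi)\|_{\max}=n^{2/\alpha+o(1)}$ almost surely by Lemma \ref{lm:entries}. Lemma \ref{lm:growth_upper} with $\nu=\alpha$ and Lemma \ref{lm:growth_lower} show that, almost surely on $\mathcal S$,
\[ \|L_n\|_{\max}=n^{1-1/p+\kappa+o(1)}\qquad\text{and}\qquad\frac{\|U_n\|_{\max}}{\|M_n(\xi)\|_{\max}}=n^{1/\sigma+\kappa-2/\alpha+o(1)}. \]
Here $\kappa=2/\alpha$ for $\alpha\le4$ and $\kappa=1/2$ for $\alpha\ge4$. These are the exponents in Table \ref{tab:exp}, and their maximum is $\gamma(\alpha)$.
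\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
Again $\pi_\xi>0$ by Lemma \ref{lm:positive}, and now $p=2$ and $\sigma=1$. Almost surely on $\mathcal S$, Lemma \ref{lm:growth_upper} with $\nu=2$ gives
\[ \|L_n\|_{\max}\le n^{3/2+o(1)}\qquad\text{and}\qquad\frac{\|U_n\|_{\max}}{\|M_n(\xi)\|_{\max}}\le n^{1+o(1)}\left(\frac{n^{1/2}}{\|M_n(\xi)\|_{\max}}+1\right). \]
The sequence $\|M_n(\xi)\|_{\max}$ is non-decreasing and positive on $\mathcal S$, so the upper bound follows. Since $\kappa\ge1/2$, Lemma \ref{lm:growth_lower} gives $\|L_n\|_{\max}\ge n^{1-o(1)}$, which is the lower bound.
\end{proof}

\end{document}
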